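# Half a Bit per Doubling: A Word-Length Threshold for Guaranteed Cost Control of Randomly Excited Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cloud that receives quantized state and input data can certify a controller by checking it against every linear time-invariant (LTI) plant that could have produced the data. This paper asks how the required word-length grows with the size of the plant. We consider noise-free plants with $n$ states that are uniformly well conditioned and controllable in a bounded number of steps, so the number of inputs is proportional to $n$. For a bounded randomized experiment of length $T\ge n$, let $b^\star=\frac12\log_2\big(n/\ln(eT/n)\big)$. With fewer than $b^\star-O(1)$ bits per component, an unstabilizable plant reproduces the quantized record exactly, with high probability. Conversely, $b^\star+O(1)$ bits give a guaranteed cost certificate with high probability, for networks with bounded absolute row and column sums, uniform random excitation of a stable loop, and $Cn\le T\le e^n$. For the same networks, dithered least squares is accurate with a word-length independent of $n$.

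## I. Introduction

Teams of small robots and other large networks often lack the computing power to identify their own dynamics. They can send state and input samples to a remote computer, but a narrow link allows only a few bits per sample. In safety-critical use, the returned controller should come with a guarantee that holds for every plant compatible with the transmitted data [2].

Ataei, Maity and Goswami [1] obtain such a guarantee. They bound the least-squares identification error using only the quantized data and the quantizer resolution, and pass the bound to a guaranteed cost linear matrix inequality (LMI). Their bound needs a robust persistence of excitation (PE) condition, which compares the weakest direction of the data with the Euclidean norm of the quantization error. With $n$ states and $b$ bits, that norm is of order $\sqrt n\,2^{-b}$. The condition therefore demands about $\frac12\log_2 n$ bits, even for a perfectly conditioned plant. The same factor $\sqrt n$ enters the conditions of Bisoffi et al. [3] for measurement errors and of Li and Yang [4] for quantized states.

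All of these tests replace the quantization cells by a larger set. Hence they leave open whether the growth with $n$ comes from the method or from the data.

The closest lower bounds concern errors chosen by an adversary. Worst-case $\ell_1$ identification of an impulse response needs a number of samples exponential in its length [5], [6], and our trade-off between $T$ and $b$ has the same form as the one in [5]. Peregudin and Dinh [7] use an adversarial disturbance to confine the state to a hyperplane, so that an unstabilizable plant explains the data.

Quantization errors, however, are fixed by the trajectory. Some samples fall very close to a threshold, and moving one of them across it changes the record. With exact regressors and random bounded disturbances, such boundary samples make set-membership estimates converge at rate $\mathrm{poly}(n)/T$, up to logarithms [8]. The exponential lower bounds in [9] have a different cause, namely poor controllability.

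In this paper, we show that the growth with $n$ comes from the data, and we determine it up to a constant number of bits. To our knowledge, no earlier work gives such a converse for the record that a quantizer actually produces. The main contributions are as follows:

(i) For every well-conditioned plant that is controllable in boundedly many steps, bounded randomized experiments certify no controller below $b^\star-O(1)$ bits, with high probability. This holds for arbitrary scalar quantizers fixed in advance.

(ii) For randomly excited networks with bounded absolute row and column sums, we give a data-only certificate that succeeds at $b^\star+O(1)$ bits. In this setting, the PE test of [1] is optimal up to $O(1)$ bits when $T$ is proportional to $n$.

(iii) For these networks, a single dithered record can give an accurate least-squares model while admitting no certificate.

Section II states the problem. Section III proves the converse, and Section IV gives the matching certificate. Section V works out two examples, and Section VI concludes.

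*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm. $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the usual vector norms and the matrix norms they induce. We write $\|X\|_\star=\max\{\|X\|_1,\|X\|_\infty\}$, so $\|X\|\le\|X\|_\star$. The Moore–Penrose inverse is $(\cdot)^\dagger$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $M$ and $\nu$ of Assumption 1, and never on $n$, $m$, $T$ or $b$.

## II. Problem Statement

Consider the unknown plant
$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m. \tag{1}$$
Let $G=[A,\ B]$, $d=n+m$, and $z_t=[x_t^\top,\ u_t^\top]^\top$. An experiment produces $z_0,\dots,z_T$, where $T\ge n$. We set
$$L=\ln(eT/n),\qquad b^\star=\tfrac12\log_2(n/L),\qquad \epsilon=2^{-b}. \tag{2}$$
For $Q,R\succ0$, the cost of the feedback $u_t=-Kx_t$ from an initial state $\bar x$ is
$$J=\sum_{t\ge0}x_t^\top Wx_t,\qquad W=Q+K^\top RK .$$

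Let $\mathcal C_j=[B,\ AB,\ \dots,\ A^{j-1}B]$.

**Assumption 1.** For some $M\ge1$ and integer $\nu\ge1$, we have $\|A\|,\|B\|\le M$. Moreover, $B$ has a left inverse and $\mathcal C_\nu$ has a right inverse, both of norm at most $M$.

This implies $m\le n\le\nu m$. It describes, for example, a network in which each agent has its own actuator.

**Assumption 2.** No saturation occurs: $\|z_t\|_\infty\le1$ for $0\le t\le T$.

### A. Quantized Records and Certificates

For each time $t$ and channel $i\le d$, the cloud learns an interval, called a *cell*, that contains $z_{t,i}$. These cells form the *record*. We consider two kinds of quantizer with word-length $b\ge1$.

- A *fixed quantizer* partitions $[-1,1]$ into at most $2^b$ intervals. The partition may depend on $t$ and $i$, but is chosen before the experiment. The *uniform quantizer* always uses intervals of length $2\epsilon$.
- A *shifted quantizer* has thresholds $2\epsilon(\mathbb Z+\omega_{t,i})$. The offsets are uniform on $[0,1)$, independent across channels, independent of the trajectory, and known to the cloud. They may be constant in time. If they are also independent across time, this is *subtractive dither*.

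For uniform and shifted quantizers, $\tilde z_t=[\tilde x_t^\top,\ \tilde u_t^\top]^\top$ is the vector of cell midpoints, so $\|\tilde z_t-z_t\|_\infty\le\epsilon$. We write $\Psi=[z_0\ \cdots\ z_{T-1}]$, $\tilde\Psi=[\tilde z_0\ \cdots\ \tilde z_{T-1}]$, and $\tilde X^+=[\tilde x_1\ \cdots\ \tilde x_T]$.

**Definition 1.** The *consistent set* $\Sigma$ consists of all $G'=[A',\ B']$ that have a trajectory $z'_0,\dots,z'_T$ lying in the recorded cells. A controller is *certified* if it stabilizes every plant in $\Sigma$. A *guaranteed cost* is an upper bound on its cost over $\Sigma$.

**Remark 1.** A deterministic guarantee computed from the record alone must hold on all of $\Sigma$. An unstabilizable member of $\Sigma$ therefore defeats every such method, whatever its computational cost and controller class.

## III. Effects of Quantization on the Consistent Set

Call $z_{t,i}$ *$\gamma$-critical* if its distance from an endpoint of its cell is at most $\gamma$. The main result of this section is deterministic.

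**Theorem 1 (Hidden hyperplane).** Let Assumptions 1 and 2 hold. There are constants $\delta\in(0,\frac14]$ and $C_0$ with the following property. Suppose that
$$C_0\sqrt{L/n}\le\gamma\le1 \tag{3}$$
and that, at each time, at most $\delta n$ components are $\gamma$-critical. Then there are a vector $y\ne0$ and a trajectory $z'$ of the true plant, lying in the recorded cells, such that
$$y^\top x'_t=0,\qquad 0\le t\le T. \tag{4}$$
Consequently, for every $\lambda\in\mathbb R$, the set $\Sigma$ contains a plant $G'$ with uncontrollable eigenvalue $\lambda$ and $\|G'-G\|\le|\lambda|+\|G\|$.

We will add one short pulse to the trajectory for each time step. Each pulse must change $y^\top x_t$ at its own time and have little effect on it at other times. The following trace identity makes this possible when $y$ is random.

**Lemma 1.** Under Assumption 1, there are matrices $P_k\in\mathbb R^{n\times n}$, zero unless $0\le k\le\nu$, and $N_k\in\mathbb R^{m\times n}$, zero unless $-1\le k\le\nu$, of norm at most $C$, such that
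$$P_{k+1}=AP_k+BN_k,\qquad \operatorname{tr}P_k=m\,\mathbf 1_{k=0}\qquad(k\in\mathbb Z). \tag{5}$$

*Proof.* Use the right inverse of $\mathcal C_\nu$ to steer each unit vector to zero in $\nu$ steps. This gives matrices of norm at most $C$ with $\Phi_1=I$, $\Phi_{k+1}=A\Phi_k+B\Upsilon_k$ for $1\le k\le\nu$, and $\Phi_{\nu+1}=0$. Set $\Phi_k=0$ for all other $k$.

The projection $\Pi=I-BB^\dagger$ satisfies $\Pi B=0$. Hence
$$\Pi(\Phi_{k+1}-A\Phi_k)=\mathbf 1_{k=0}\,\Pi\qquad(k\in\mathbb Z). \tag{6}$$
Define $P_k=\mathbf 1_{k=0}I-\Phi_{k+1}\Pi+\Phi_k\Pi A$. Applying (6) twice gives
$$\Pi(P_{k+1}-AP_k)=\mathbf 1_{k=-1}\Pi-\mathbf 1_{k=0}\Pi A-\mathbf 1_{k=-1}\Pi+\mathbf 1_{k=0}\Pi A=0 .$$
Thus $N_k=B^\dagger(P_{k+1}-AP_k)$ satisfies the recursion in (5), and it is bounded because $\|B^\dagger\|\le M$. Finally, by (6) and $\operatorname{tr}\Pi=n-m$,
$$\operatorname{tr}P_k=n\mathbf 1_{k=0}-\operatorname{tr}\big(\Pi(\Phi_{k+1}-A\Phi_k)\big)=m\mathbf 1_{k=0}.\qquad\blacksquare$$

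We use three known facts about a standard Gaussian vector $y\in\mathbb R^n$.

- **(G1)** [10] For any vectors $f_j$ and numbers $r_j\ge0$, $\Pr(|f_j^\top y|\le r_j\ \forall j)\ge\prod_j\Pr(|f_j^\top y|\le r_j)$.
- **(G2)** [11] For a closed set $S$, $\mathbb E\exp(\operatorname{dist}(y,S)^2/4)\le1/\Pr(y\in S)$.
- **(G3)** [12, Thm. 6.2.1] For $P\in\mathbb R^{n\times n}$ and $v>0$, with probability at least $1-2e^{-v}$ we have $|y^\top Py-\operatorname{tr}P|\le C\|P\|(\sqrt{nv}+v)$, where $C$ is absolute.

The idea of approximating a Gaussian vector by a point of a large convex set inside a subspace comes from Rothvoss's work on discrepancy [13].

*Proof of Theorem 1.* Let $\ell=\nu+2$ and $Z_k=[P_k^\top,\ N_k^\top]^\top$, and let $\Lambda$ be a constant bounding all $\|Z_k\|$. By (5), $t\mapsto Z_{t-s}\eta$ is a trajectory of (1) for every $s$ and every $\eta\in\mathbb R^n$. It is supported on at most $\ell$ times. We fix $\delta$ in Step 3, and choose $C_0$ afterwards.

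*Step 1: Pulses that avoid the critical components.* For $0\le s\le T$, let $V_s$ be the subspace of all $\eta$ such that $(Z_{t-s}\eta)_i=0$ whenever $z_{t,i}$ is critical. Its codimension is at most $\ell\delta n$.

Choose $r$ such that $\Pr(|g|\le r)^{2\ell}=e^{-\delta}$ for a standard normal $g$, and put
$$\mathcal K_s=\{\eta\in V_s:\ \|Z_k\eta\|_\infty\le\Lambda r\ \text{ for all }k\}.$$
This set is an intersection of at most $2\ell n$ symmetric slabs in $V_s$. By (G1), its Gaussian measure in $V_s$ is at least $e^{-\delta n}$.

Let $y$ be standard Gaussian in $\mathbb R^n$. Its components in $V_s$ and $V_s^\perp$ are independent. By Markov's inequality, the second has squared norm at most $2\ell\delta n$ with probability at least $\frac12$. Hence
$$S_s=\mathcal K_s+\{v\in V_s^\perp:\|v\|^2\le2\ell\delta n\}$$
has measure at least $\frac12e^{-\delta n}$. By (G2), $\operatorname{dist}(y,S_s)^2\le12\delta n$ except with probability $2e^{-2\delta n}$. On this event, since $\ell\ge3$, there is a point
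$$\eta_s\in\mathcal K_s\quad\text{with}\quad\|\eta_s-y\|\le4\sqrt{\ell\delta n}. \tag{7}$$

*Step 2: Choice of $y$.* Apply (G3) with $v=2\delta n$ to $I,P_0,\dots,P_\nu$. Except with probability $2\ell e^{-2\delta n}$,
$$\|y\|\le C\sqrt n,\qquad |y^\top P_ky-m\mathbf 1_{k=0}|\le C\sqrt\delta\,n\quad(0\le k\le\nu), \tag{8}$$
where $C$ does not depend on $\delta$.

Let $\tau^2=2\ln\frac{8(T+1)}{\delta n}$. Since $\|x_t\|^2\le n$, (G1) shows that the event
$$|y^\top x_t|\le\tau\sqrt n\qquad(0\le t\le T) \tag{9}$$
has probability at least $(1-2e^{-\tau^2/2})^{T+1}\ge e^{-\delta n/2}$.

Condition (3) gives $n\ge C_0^2$ and $T\le ne^{n/C_0^2}$. For large $C_0$, it follows that
$$2(T+1+\ell)\le e^{\delta n}. \tag{10}$$
The probability that (8) fails, or that (7) fails for some $s$, is then at most $e^{-\delta n}<e^{-\delta n/2}$. We may therefore fix $y$ and $\eta_0,\dots,\eta_T$ satisfying (7)–(9).

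*Step 3: Pulse amplitudes.* Define $H_{ts}=y^\top P_{t-s}\eta_s$ for $0\le s,t\le T$. By (7) and (8),
$$|H_{ts}-m\mathbf 1_{t=s}|\le C\sqrt\delta\,n,$$
again with $C$ independent of $\delta$. Fix $\delta\le\frac14$ so that the right side is at most $n/(2\nu\ell)\le m/(2\ell)$.

Each row of $H$ has at most $\nu+1$ nonzero entries, so $\|H-mI\|_\infty\le m/2$. In particular, $y\ne0$. By (9), the equations $(Ha)_t=-y^\top x_t$ have a solution with
$$\|a\|_\infty\le2\tau\sqrt n/m\le2\nu\tau/\sqrt n .$$

Set $z'_t=z_t+\sum_{s=0}^Ta_sZ_{t-s}\eta_s$. This is a trajectory of (1), and it satisfies (4). Critical components are unchanged because $\eta_s\in V_s$. Every other component moves by at most
$$\ell\Lambda r\|a\|_\infty\le C\sqrt{L/n}\le\gamma,$$
provided $C_0$ is large. Thus $z'$ lies in the recorded cells.

*Step 4: The alternative plant.* Let
$$G'=G+\|y\|^{-2}yy^\top\big([\lambda I,\ 0]-G\big).$$
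By (4), $(G'-G)z'_t=\|y\|^{-2}y(\lambda y^\top x'_t-y^\top x'_{t+1})=0$ for $t<T$. Hence $G'\in\Sigma$. Also $y^\top A'=\lambda y^\top$ and $y^\top B'=0$, and the norm bound is immediate. $\blacksquare$

**Remark 2.** Knowing that the plant is controllable does not rescue any static gain. Take $\lambda=2$. Every plant $G+\vartheta(G'-G)$ belongs to $\Sigma$. All but finitely many of them are controllable, since some maximal minor of the controllability matrix is a nonzero polynomial in $\vartheta$. By continuity of eigenvalues, any given $K$ fails to stabilize those with $\vartheta$ near $1$.

We next show that ordinary experiments meet the hypothesis of Theorem 1.

**Theorem 2 (Necessary word-length).** Let Assumption 1 hold, and let Assumption 2 hold almost surely. Suppose that one of the following holds.

(a) The quantizer is fixed. For some $D\ge1$, the state $x_0$ has a density bounded by $D^n$, and each $u_t$ has a conditional density, given $x_0,u_0,\dots,u_{t-1}$, bounded by $D^m$.

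(b) The quantizer is shifted, and the trajectory is arbitrary.

If $b\le b^\star-C$, then with probability at least $1-e^{-n/2}$ the set $\Sigma$ is unbounded and contains an unstabilizable plant. In case (a), $C$ also depends on $D$.

*Proof.* Put $\gamma=\theta2^{-b}$ with $0<\theta<1$. We claim that, for a small constant $\theta$ and each $t$, the probability that $z_t$ has more than $\delta n$ critical components is at most $e^{-n}$.

In case (b), condition on the trajectory. The components are critical independently, each with probability $\theta$. The probability in question is at most $2^d\theta^{\delta n}$, which proves the claim.

In case (a), we first bound the density of $z_t$. Up to ordering of columns, $z_t$ is a translate of $\Theta\zeta$, where:

- For $t\ge\nu$, we condition on the history up to $x_{t-\nu}$ and take $\zeta=(u_{t-\nu},\dots,u_t)$ and $\Theta=\operatorname{diag}(\mathcal C_\nu,I)$.
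- For $t<\nu$, we take $\zeta=(x_0,u_0,\dots,u_t)$ and $\Theta=\operatorname{diag}([\mathcal C_t,\ A^t],I)$.

Since $\mathcal C_\nu=[\mathcal C_t,\ A^t]\operatorname{diag}(I,\mathcal C_{\nu-t})$, in both cases $\Theta$ has a right inverse of norm at most $C$. Thus $\det(\Theta\Theta^\top)^{-1/2}\le C^d$.

The vector $\zeta$ lies in $[-1,1]^q$, where $q\le(\nu+1)n$, and has density at most $D^q$. Every affine section of this cube lies in a ball of radius $\sqrt q$, so its volume is at most $(2\pi e)^{q/2}$. Integrating over the fibers of $\Theta$ shows that $z_t$ has density at most $C^dD^q(2\pi e)^{q/2}\le C^n$.

In each channel, the critical points fill at most a fraction $\theta$ of $[-1,1]$. The points of $[-1,1]^d$ with more than $\delta n$ critical components therefore have volume at most $4^d\theta^{\delta n}$. The claim follows by taking $\theta$ small.

Finally, $b\le b^\star-\log_2(C_0/\theta)$ implies (3). By (10), the hypothesis of Theorem 1 fails with probability at most $(T+1)e^{-n}\le e^{-n/2}$. Apply that theorem with $\lambda\ge2$ arbitrarily large. $\blacksquare$

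Case (a) includes nonlinear and adaptive feedback with an added independent random excitation of fixed amplitude.

## IV. Guaranteed Cost Controller at the Threshold

### A. A Certificate from the Record

Consider a uniform or shifted quantizer. Define the *excitation margin*
$$h=\min_{\|w\|_1=1}\ \max_{t<T}|w^\top\tilde z_t| .$$
Let $\hat G=[\hat A,\ \hat B]$ be a minimizer, computable by linear programming, of
$$\beta(\mathcal G)=\max_{t<T}\|\tilde x_{t+1}-\mathcal G\tilde z_t\|_\infty+\epsilon(1+\|\mathcal G\|_\infty).$$
The next theorem combines the interval argument of Oettli and Prager [14] with a standard small-gain estimate. It verifies a candidate gain, such as one designed for $\hat G$.

**Theorem 3 (Data-only certificate).** If $h>\epsilon$, then every $G'\in\Sigma$ satisfies
$$\|G'-\hat G\|_\infty\le\rho:=\frac{\beta(\hat G)}{h-\epsilon}.$$
For a gain $K$, let $\hat F=\hat A-\hat BK$ and $\Gamma=\sum_{j\ge0}\|\hat F^j\|_\infty$, and let $\hat J$ be its cost on $\hat G$. If $\mu:=\Gamma\rho\max\{1,\|K\|_\infty\}<1$, then $K$ is certified, with guaranteed cost
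$$\bar J=(\hat J^{1/2}+\chi)^2,\qquad \chi=\frac{\Gamma\mu}{1-\mu}\sqrt{n\|W\|}\,\|\bar x\|_\infty .$$

*Proof.* A consistent plant satisfies $\|\tilde x_{t+1}-G'\tilde z_t\|_\infty\le\epsilon(1+\|G'\|_\infty)$ for all $t<T$. Put $E=G'-\hat G$. Applying the definition of $h$ to the row of $E$ with largest $\ell_1$ norm gives
$$h\|E\|_\infty\le\max_{t<T}\|E\tilde z_t\|_\infty\le\beta(\hat G)+\epsilon\|E\|_\infty .$$
This proves the first statement.

Write $F'=A'-B'K=\hat F+\Delta$. Then $\Gamma\|\Delta\|_\infty\le\mu$, and
$$F'^{\,t}-\hat F^t=\sum_{j<t}\hat F^{t-1-j}\Delta F'^{\,j}.$$
The partial sums $s_N=\sum_{t\le N}\|F'^{\,t}\|_\infty$ therefore satisfy $s_N\le\Gamma+\mu s_N$. Hence
$$\sum_{t\ge0}\|F'^{\,t}\|_\infty\le\frac{\Gamma}{1-\mu},\qquad \sum_{t\ge0}\|F'^{\,t}-\hat F^t\|_\infty\le\frac{\Gamma\mu}{1-\mu}. \tag{11}$$
The first bound proves stability. The second, with the triangle inequality in $\ell_2$, shows that the cost $J'$ on $G'$ satisfies
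$$|J'^{\,1/2}-\hat J^{1/2}|\le\chi. \tag{12}$$
This gives the guaranteed cost. $\blacksquare$

### B. Word-Length Needed by the Certificate

Call a gain $K$ *admissible* if $\|K\|_\star\le M$ and $\sum_{j\ge0}\|(A-BK)^j\|_\star\le M$.

**Assumption 3 (Randomly excited network).** Assumption 1 holds with $\|\cdot\|_\star$ in place of $\|\cdot\|$. The experiment is
$$u_t=-K_0x_t+\alpha\xi_t,\qquad\alpha=1/(3M^3),$$
where $K_0$ is admissible. The components of $x_0/\alpha$ and of all $\xi_t$ are independent and uniform on $[-1,1]$.

Then $\|x_t\|_\infty\le2\alpha M^2$ and $\|u_t\|_\infty\le1$, so Assumption 2 holds. The density condition of Theorem 2(a) holds with $D=1/(2\alpha)$. The certificate itself uses neither $M$ nor $K_0$.

**Lemma 2.** Let Assumption 3 hold and $Cn\le T\le e^n$. With probability at least $1-3e^{-n}$,
$$\max_{t<T}|w^\top z_t|\ge c\sqrt{L/n}\,\|w\|_1\quad\text{for all }w,\qquad\text{and}\qquad\sigma_{\min}(\Psi)\ge c\sqrt T. \tag{13}$$

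For independent samples, bounds of this type are known from the geometry of random polytopes [17]. We adapt that argument, including the block splitting of [16], to a trajectory.

*Proof.* A matrix with at most $2T$ rows and columns and independent centered entries in $[-1,1]$ has norm at most $C\sqrt T$, except with probability $e^{-n}$ [12, Thm. 4.4.5]. Apply this to $\Xi=[\xi_0\ \cdots\ \xi_{T-1}]$. With $F=A-BK_0$ and the column shift $S$, the state rows of $\Psi$ equal
$$[F^tx_0]_{t<T}+\alpha\sum_{j\ge0}F^jB\,\Xi S^{j+1}.$$
Together with the feedback law, this gives $\|\Psi\|\le C\sqrt T$.

For $t\ge\nu$, write $z_t=\Theta\zeta_t+(\text{a function of }x_{t-\nu})$, where $\zeta_t=(\xi_{t-\nu},\dots,\xi_t)\in\mathbb R^q$ and $q=(\nu+1)m$. This $\Theta$ has a right inverse of $\star$-norm at most $C$. Indeed, to reach $(x,u)$ from zero, steer to $x$ with the right inverse of $\mathcal C_\nu$, apply $u$, and set $\xi_j=(u_j+K_0x_j)/\alpha$. Thus $a=\Theta^\top w$ satisfies $\|a\|\ge c\|w\|$ and $\|a\|_1\ge c\|w\|_1$.

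Fix an integer $1\le k\le q$, and split $a$ into $k$ blocks $a^{(j)}$ of size at most $2q/k$. Each block contributes to $a^\top\zeta_t$ a symmetric variable $Y$ with $\mathbb EY^2=\|a^{(j)}\|^2/3$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. By the Paley–Zygmund inequality, $Y\ge\|a^{(j)}\|/\sqrt6$ with probability at least $1/24$. Moreover,
$$\sum_j\|a^{(j)}\|\ge\max\big\{\|a\|,\ \sqrt{k/(2q)}\,\|a\|_1\big\}.$$
Define the norm $\phi(w)=c_1\max\{\|w\|,\sqrt{k/d}\,\|w\|_1\}$, with $c_1$ a small constant. Independence of the blocks and symmetry of $\zeta_t$ give
$$\Pr\big(|w^\top z_t|\ge\phi(w)\ \big|\ x_0,\xi_0,\dots,\xi_{t-\nu-1}\big)\ge p:=24^{-k}.$$
Use the $T'=\lfloor T/(\nu+1)\rfloor$ times $t=\nu,2\nu+1,\dots$. By binomial domination and the Chernoff bound, for fixed $w$ at least $pT'/2$ of them satisfy $|w^\top z_t|\ge\phi(w)$, except with probability $e^{-pT'/8}$.

Take a net of the unit sphere with mesh $c_2\sqrt p$ and at most $e^{Ckn}$ points, where $c_2\le\frac14$. Suppose the preceding event holds at every net point. For a unit vector $w$ and its nearest net point $w_0$,
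$$\phi(w-w_0)\le c_1c_2\sqrt{kp}\le c_1/4 .$$
The number of times with $|(w-w_0)^\top z_t|>c_1/4$ is at most $16c_2^2p\|\Psi\|^2/c_1^2$. For small $c_2$, this is at most $pT'/4$. Hence at least $pT'/4$ times satisfy
$$|w^\top z_t|\ge\phi(w)-c_1/2\ge\phi(w)/2. \tag{14}$$

Use (14) with $k=1$ and with $k=\lfloor\frac18\ln(T/n)\rfloor$. The second choice satisfies $cL\le k\le q$ and $pT'\ge cne^{4k}$. For both choices, the failure probability $e^{Ckn-pT'/8}$ is at most $e^{-n}$ once $T/n$ exceeds a large constant. The first choice gives the singular value bound in (13), and the second gives the other bound. $\blacksquare$

**Theorem 4 (Sufficient word-length).** Let Assumption 3 hold, let the quantizer be uniform or shifted, and let $Cn\le T\le e^n$. If $b\ge b^\star+C$, then with probability at least $1-3e^{-n}$ we have $h>\epsilon$ and $\rho\le C2^{b^\star-b}$. On the same event, Theorem 3 certifies every admissible gain, and its true cost $J$ satisfies
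$$J\le\bar J\le J+C\,2^{b^\star-b}\,n\|W\|\,\|\bar x\|_\infty^2 .$$

*Proof.* By (13), $h-\epsilon\ge c2^{-b^\star}-2\epsilon\ge\frac c2\,2^{-b^\star}$. Also $\beta(\hat G)\le\beta(G)\le2\epsilon(1+2M)$. These two inequalities bound $\rho$, and we may assume $\rho\le1/(4M^2)$.

Let $K$ be admissible. The argument for (11), with the true closed loop as the nominal matrix, gives $\Gamma\le M/(1-M^2\rho)\le2M$. Hence $\mu\le2M^2\rho\le\frac12$ and $\chi\le C\rho\sqrt{n\|W\|}\,\|\bar x\|_\infty$.

By (12), $\bar J^{1/2}\le J^{1/2}+2\chi$. Squaring and using $J^{1/2}\le M\sqrt{n\|W\|}\,\|\bar x\|_\infty$ completes the proof. $\blacksquare$

**Remark 3 (The threshold).** In the setting of Theorem 4, Theorem 2 also applies. The word-length needed for a certificate is therefore
$$b=\tfrac12\log_2\frac{n}{\ln(eT/n)}+O(1)$$
for every plant in the class. Equivalently, for $C\le b\le\frac12\log_2n-C$, the required experiment length is $T=n\exp(\Theta(n4^{-b}))$.

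**Remark 4 (Robust persistence of excitation).** Computing $h$ is NP-hard in general [15]. However, Theorem 3 remains valid with any lower bound on $h$ that exceeds $\epsilon$, and
$$h\ge\sigma_{\min}(\tilde\Psi)/\sqrt{Td}.$$
With the error bound $\sqrt d\,\epsilon$, the robust PE condition of [1] says exactly that this lower bound exceeds $\epsilon$. By (13), $\sigma_{\min}(\tilde\Psi)\ge c\sqrt T-\epsilon\sqrt{Td}$. So Theorem 4 holds for this easily computed bound with $\frac12\log_2n$ in place of $b^\star$. The singular value test thus loses at most $\frac12\log_2L+O(1)$ bits against any method.

The growth with $n$ is not needed for estimation.

**Corollary 1 (Accurate but uncertifiable).** Let Assumption 3 hold with subtractive dither, $Cn\le T\le e^n$, and $C\le b\le b^\star-C$. With probability at least $1-5e^{-n/2}$, the least-squares estimate $G_{\rm LS}=\tilde X^+\tilde\Psi^\dagger$ satisfies $\|G_{\rm LS}-G\|\le C2^{-b}$, while $\Sigma$ contains an unstabilizable plant.

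*Proof.* Given the trajectory, the quantization errors are independent and uniform on $[-\epsilon,\epsilon]$. By the random matrix bound used in Lemma 2, the error matrix has norm at most $C\epsilon\sqrt T$, except with probability $e^{-n}$. Then $\|\tilde X^+-G\tilde\Psi\|\le C\epsilon\sqrt T$, and (13) gives $\sigma_{\min}(\tilde\Psi)\ge c\sqrt T$ for $b\ge C$. Now use $G_{\rm LS}-G=(\tilde X^+-G\tilde\Psi)\tilde\Psi^\dagger$ and Theorem 2(b). $\blacksquare$

## V. Examples

Both examples are analytical. We have not optimized the constants, and the results describe scaling in $n$.

### A. Network of Mass-Spring-Dampers

Take $N$ copies of the sampled mass-spring-damper of [1],
$$A_0=\begin{bmatrix}0.9931&0.0883\\-0.1324&0.7724\end{bmatrix},\qquad B_0=\begin{bmatrix}0.0046\\0.0883\end{bmatrix}.$$
Couple them through $A=I_N\otimes A_0+\kappa E$ and $B=I_N\otimes B_0$, where $\|E\|_\star\le1$. The matrix $A_0$ is Schur stable, and $[B_0,\ A_0B_0]$ is invertible.

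Let $|\kappa|$ be below a small constant independent of $N$. A Neumann series then bounds $\|\mathcal C_2^{-1}\|_\star$, and the argument for (11) bounds $\sum_j\|A^j\|_\star$. So the plant meets Assumption 3 with $\nu=2$, $K_0=0$, and $M$ independent of $N$.

With $T$ a large fixed multiple of $N$, a certificate requires $\frac12\log_2N+O(1)$ bits per channel, and that many suffice. This holds even for $\kappa=0$, because the cloud is not told that the agents are uncoupled.

### B. Bank of Delays

Let $x_{t+1}=u_t$, with the uniform quantizer. For this plant, the converse holds for *every* experiment satisfying Assumption 2, including deterministic and adaptive ones.

Spencer's theorem [18] states that, for any $N\ge n$ vectors $v_j\in[-1,1]^n$, some $y\in\{\pm1\}^n$ satisfies $|y^\top v_j|\le C\sqrt{n\ln(2N/n)}$ for all $j$. Apply it to $\tilde x_0,\dots,\tilde x_T$, and set
$$x'_t=\tilde x_t-\frac{y^\top\tilde x_t}{n}\,y,\qquad u'_t=x'_{t+1}\ \ (t<T),\qquad u'_T=u_T .$$
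Then $\|x'_t-\tilde x_t\|_\infty\le C\sqrt{L/n}$, which is less than $\epsilon$ when $b\le b^\star-C$. Since $\tilde u_t=\tilde x_{t+1}$, this trajectory lies in the recorded cells. It satisfies (4), so Step 4 of the proof of Theorem 1 gives an unstabilizable member of $\Sigma$.

The same plant shows that Theorem 2(a) needs some condition on the experiment. Use the two-bit quantizer with interior thresholds $-\eta$, $\eta$ and $1-\eta$. Start at zero, and apply the unit vectors in turn, each followed by a zero input. Every unit vector of $\mathbb R^d$ then occurs as a regressor, and every sample is known to within $\eta$. Hence $\Sigma$ shrinks to $\{G\}$ as $\eta\to0$.

## VI. Conclusions

We determined, up to an additive constant, the word-length needed to certify a controller for a well-conditioned, randomly excited network from quantized state and input data. At a fixed ratio $T/n$, each doubling of the network adds half a bit per channel. Below the threshold, with high probability, the record is identical to that of a trajectory confined to a hyperplane, and an unstabilizable plant explains it exactly.

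Our results require the number of inputs to be proportional to the number of states, and the converse assumes that the cloud does not know the interconnection pattern. It remains open whether, under a uniform quantizer, an experiment tuned to the thresholds can beat $b^\star$ for some plants.

## References

[1] S. Ataei, D. Maity, and D. Goswami, "Data to certificate: Guaranteed cost control with quantization-aware system identification," arXiv:2510.13024, 2025.

[2] H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," *IEEE Trans. Automatic Control*, vol. 65, no. 11, 2020.

[3] A. Bisoffi, L. Li, C. De Persis, and N. Monshizadeh, "Controller synthesis for input-state data with measurement errors," arXiv:2402.04157, 2024.

[4] Z. Li and G. Yang, "Data-driven control of linear systems using quantized data," arXiv:2610.05724, 2026.

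[5] M. A. Dahleh, T. V. Theodosopoulos, and J. N. Tsitsiklis, "The sample complexity of worst-case identification of FIR linear systems," *Systems & Control Letters*, vol. 20, pp. 157–166, 1993.

[6] K. Poolla and A. Tikku, "On the time complexity of worst-case system identification," *IEEE Trans. Automatic Control*, vol. 39, no. 5, 1994.

[7] A. Peregudin and N. T. Dinh, "Minimal experiments for robust stabilization: Information, spectral geometry, and duration," arXiv:2610.02187, 2026.

[8] Y. Li, J. Yu, L. Conger, T. Kargin, and A. Wierman, "Learning the uncertainty sets of linear control systems via set membership: A non-asymptotic analysis," in *Proc. ICML*, 2024.

[9] A. Tsiamis and G. J. Pappas, "Linear systems can be hard to learn," in *Proc. IEEE CDC*, 2021.

[10] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. American Statistical Association*, vol. 62, 1967.

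[11] B. Maurey, "Some deviation inequalities," *Geometric and Functional Analysis*, vol. 1, 1991.

[12] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[13] T. Rothvoss, "Constructive discrepancy minimization for convex sets," *SIAM J. Computing*, vol. 46, no. 1, 2017.

[14] W. Oettli and W. Prager, "Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides," *Numerische Mathematik*, vol. 6, 1964.

[15] S. Poljak and J. Rohn, "Checking robust nonsingularity is NP-hard," *Mathematics of Control, Signals, and Systems*, vol. 6, 1993.

[16] S. J. Montgomery-Smith, "The distribution of Rademacher sums," *Proc. American Mathematical Society*, vol. 109, 1990.

[17] A. E. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann, "Smallest singular value of random matrices and geometry of random polytopes," *Advances in Mathematics*, vol. 195, 2005.

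[18] J. Spencer, "Six standard deviations suffice," *Trans. American Mathematical Society*, vol. 289, 1985.
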